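\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{An Exact Solution of Gal's Search Game on Almost All Graphs \\ with an Even-Degree Root or a Free Start}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Gal's search game a \emph{Searcher} leaves the root of a network and tries to minimize the expected time to find an immobile \emph{Hider}. Exact solutions have been available only for networks of very special structure. We solve the game on almost all graphs with unit arcs, for every root of even degree. If there are $\mu$ arcs and $k$ nodes of odd degree, the value is $\mu/2+k(k+2)/(8\mu)$, uniform hiding is optimal, and the Searcher has an optimal mixture of at most $40$ walks. If she may choose where to start, the value is $\mu/2+k(k-2)/(8\mu)$. For a root of odd degree the value exceeds the second expression by a positive amount of at most $1/(2\mu)$, and by exactly $1/(2\mu)$ if she may turn only at nodes. These results follow from a deterministic condition, which also holds for sufficiently strong spectral expanders of odd degree. We then find the asymptotic value on locally tree-like regular graphs of odd degree. Finally, for the free-start game we show that a Random Chinese Postman Path has approximation ratio at most $(1+\sqrt2)/2$ on every network, and that its worst-case ratio on bridgeless networks is exactly $6/5$.
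\end{abstract}

\noindent{\bf Keywords:} game theory; search games; Chinese Postman Tour; random graphs; networks

\section{Introduction}

In the search game of Gal \cite{Gal79}, a {\em Hider} chooses a point of a network and stays there. A {\em Searcher} starts at a given {\em root} and travels at no more than unit speed until she reaches him. She wishes to minimize the expected time this takes, and he wishes to maximize it. In the {\em free-start} version of the game the Searcher also chooses her starting point.

The best understood strategy is the {\em Random Chinese Postman Tour} ({\em RCPT}), in which a fair coin decides the direction of a shortest closed walk covering the network. Following work of Reijnierse and Potters \cite{RP}, Gal \cite{Gal01} proved that it is optimal precisely on the {\em weakly Eulerian} networks, those that fall into Eulerian pieces when their bridges are deleted. As far as we know, the only other networks with a published solution for a fixed root consist of an odd number of equal parallel arcs \cite{Pav}. Even for three arcs, that solution uses a continuum of paths. Alpern \cite{Alp17} solved the game on three arcs of any lengths for a Searcher who may turn only at nodes. In view of these difficulties, Lidbetter \cite{Lid} looked for simple approximate strategies and proved that the RCPT is always within a factor $4/3$ of optimal. He suggested a similar study of the {\em Random Chinese Postman Path} in the free-start game. That game has been solved for trees \cite{DG} and for some related networks \cite{Alp08,ABG08}.

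One might conclude from the three-arc network that a typical network has no usable exact solution. We show that the opposite is true for graphs with unit arcs. For all but a vanishing fraction of the graphs on $n$ labelled nodes, the value is
\[
\frac{\mu}{2}+\frac{k(k+2)}{8\mu}\ \text{ for every root of even degree,}
\qquad
\frac{\mu}{2}+\frac{k(k-2)}{8\mu}\ \text{ for a free start,}
\]
where $\mu$ is the number of arcs and $k$ is the number of nodes of odd degree. In both cases it is optimal to hide uniformly. From an even root, optimal search requires one five-way choice and three coin tosses. For a root of odd degree we do not obtain the exact value, but we determine it to within $1/(2\mu)$, and we determine it exactly in the model of \cite{Alp17}.

The closest earlier result is due to Alpern, Baston and Gal \cite{ABG09}. They studied the free-start game on graphs of odd degree that are both vertex-transitive and edge-transitive. For these graphs they proved the second expression above as a lower bound, with $k=n$, and characterized equality. Their optimal paths join an Eulerian path to a path that alternates between old and new arcs, and our paths have the same form. In their setting, applying a random automorphism makes all hiding places equally good. A typical graph has no nontrivial automorphism, so something else must stop the Hider from choosing the arcs that are searched last. Our main tool is a way of equalizing expected search times exactly without symmetry. It uses three spanning trees to split an Euler tour into two tours, and moves chosen arcs between them with chosen probabilities.

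Section~\ref{sec:exact} solves the game under a deterministic condition, and Section~\ref{sec:typical} verifies that condition for random graphs and expanders. Section~\ref{sec:approx} turns to approximate solutions. It treats locally tree-like regular graphs of odd degree and shows, for example, that the RCPT is asymptotically $20\%$ slower than optimal on almost all cubic graphs. It also gives a $(1+O(1/\kappa^2))$-approximation on $\kappa$-arc-connected networks with arbitrary lengths, and analyzes the Random Chinese Postman Path. For search games in general we refer to \cite{AG}.

\section{Preliminaries}

A {\em network} $Q$ is a finite connected multigraph without loops whose arcs are intervals of positive length. We write $\mu(A)$ for the length of an arc or set $A$, and $\mu=\mu(Q)$. A {\em graph} is a network with unit arcs and no parallel arcs. A {\em search strategy} is a $1$-Lipschitz map $S:[0,\infty)\to Q$. In the game rooted at a node $O$ we require $S(0)=O$. The {\em search time} $T(S,x)$ is the first time at which $S$ reaches the point $x$, or $\infty$ if there is none. Its expectation under a mixed strategy $s$ is $T(s,x)$. The value $\inf_s\sup_x T(s,x)$ is denoted by $V(Q,O)$ in the rooted game and by $V(Q)$ in the free-start game. The Searcher has an optimal mixed strategy \cite[Appendix A]{AG}. The {\em uniform} Hider strategy, which is length measure divided by $\mu$, shows that
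\[
\mu/2\le V(Q)\le V(Q,O).
\]

A {\em walk} is a search strategy that traverses a sequence of whole arcs at unit speed. We write $V_c(Q,O)$ for the value when only walks are allowed, as in \cite{Alp17}. Clearly $V(Q,O)\le V_c(Q,O)$. For a mixture of walks, an upper bound on the expected search time at interior points of arcs also holds at nodes, by taking limits. If a closed walk of length $L$ is followed in a random direction, each of its points is found in expected time at most $L/2$, with equality for points visited just once.

A node is {\em odd} or {\em even} according to its degree in $Q$. Let $U$ be the set of odd nodes and let $k=|U|$. For a set $A$ of arcs, let $\partial A$ be the set of nodes that meet an odd number of arcs of $A$. We call $A$ {\em even} if $\partial A=\emptyset$, and a {\em join} if $\partial A=U$. The complement of a join is even. We use two standard facts.
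\begin{enumerate}[(F1)]
\item If $Y$ is a set of an even number of nodes of a tree, then $Y=\partial A$ for some set $A$ of arcs of the tree.
\item A $2r$-arc-connected network has $r$ arc-disjoint spanning trees \cite{NW,Tutte}. They can be found in polynomial time \cite{RT}.
\end{enumerate}

Our condition asks for a few short routes through the odd nodes, and some connectivity to spare.

\begin{definition}
A {\em sweep} consists of a path $v_1v_2\ldots v_k$ of unit arcs whose node set is $U$, together with the following further unit arcs:
\begin{itemize}
\item $Ov_1$ and $v_kO$, if the root $O$ is even;
\item $v_kv_2$, if the root $O$ is odd, in which case we also require $v_1=O$;
\item $v_kv_1$, in the free-start game.
\end{itemize}
The {\em matching} of the sweep is the join $\{v_1v_2,v_3v_4,\ldots,v_{k-1}v_k\}$. The game is {\em well linked} if $k\ge4$, every arc has length at least $1$, and there are five sweeps whose matchings are pairwise disjoint and such that the arcs outside these matchings contain three arc-disjoint spanning trees of $Q$.
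\end{definition}

Put $j=k/2$ for an even root, and $j=k/2-1$ for an odd root or a free start. Define
\[
V_0=\frac{\mu}{2}+\frac{j(j+1)}{2\mu}.
\]
This gives the two expressions in the Introduction.

\section{The exact solution}
\label{sec:exact}

The following theorem is the basis for all our exact results.

\begin{thm}
\label{thm:main}
Suppose the game is well linked.
\begin{enumerate}[(i)]
\item If the root is even, then $V(Q,O)=V_0$. The uniform Hider strategy is optimal, and the Searcher has an optimal mixture of at most $40$ walks.
\item In the free-start game, $V(Q)=V_0$. The uniform Hider strategy is optimal, and the Searcher has an optimal mixture of walks.
\item If the root is odd, then $V_0<V(Q,O)\le V_c(Q,O)=V_0+1/(2\mu)$.
\end{enumerate}
Given the sweeps and the trees, mixtures of walks attaining these upper bounds can be computed in polynomial time.
\end{thm}

\subsection{The Hider's strategy}

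In this subsection we assume only that $k\ge2$ and that all arcs have length at least $1$.

Consider a walk $W$ that traverses every arc and stops as soon as it has done so. In the rooted game it starts at $O$. A step of $W$ is a {\em repeat} if its arc has been traversed before. The {\em delay} caused by a repeat is its length multiplied by the total length of the arcs not yet traversed. Let $D(W)$ be the sum of the delays, and let $m_a(W)$ be the time at which $W$ first reaches the midpoint of the arc $a$. Separating first traversals from repeats gives
\begin{equation}
\sum_a\mu(a)\,m_a(W)=\mu^2/2+D(W). \label{eq:delay}
\end{equation}
In the rooted game, let $\sigma(W)$ be the number of arcs at $O$ first traversed away from $O$, minus the number first traversed towards $O$.

\begin{lemma}
\label{lem:walk}
If $W$ has $N$ repeats, then $N\ge j$ and $D(W)\ge j(j+1)/2+(N-j)$. If the root is odd, then also $\sigma(W)\ge1-2(N-j)$.
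\end{lemma}

\begin{proof}
Let $w$ be the first node of $W$. The set $U'=U\triangle\{w\}$ has at least $2j+1$ elements. Take an initial part of $W$, ending at a node $v$, and let $A$ be the set of arcs that this part traverses an even number of times, possibly zero. Then $\partial A=U'\triangle\{v\}$. This set has at least $2j$ elements, so $A$ has at least $j$ arcs. Each of them is untraversed or has been repeated.

Applied to the whole of $W$, this gives $N\ge j$. Applied just before the $r$th repeat, it shows that at least $j-r+1$ arcs are untraversed. At least one arc is untraversed at every repeat, since $W$ has not stopped. Hence
\[
D(W)\ge\sum_{r=1}^N\max\{j-r+1,1\}=j(j+1)/2+(N-j).
\]

Now let the root be odd. Let $N_O$ be the number of repeats on arcs at $O$, and let $\iota$ be $1$ if $W$ ends at $O$ and $0$ otherwise. At the end of $W$, the set $\partial A$ contains at least $2j+\iota$ nodes other than $O$, and each of them is an end of a repeated arc. So $2N-N_O\ge2j+\iota$. The number of departures from $O$ exceeds the number of arrivals by $1-\iota$. Therefore $\sigma(W)\ge1-\iota-N_O\ge1-2(N-j)$.
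\end{proof}

A general search strategy may turn inside arcs. We handle this by rounding it to a random walk. The first part of the next lemma extends the lower bound of \cite{ABG09}.

\begin{lemma}
\label{lem:uniform}
Every search strategy has expected search time at least $V_0$ against the uniform Hider strategy. If the root is odd, then $V(Q,O)>V_0$ and $V_c(Q,O)\ge V_0+1/(2\mu)$.
\end{lemma}

\begin{proof}
Fix $S$, and assume as we may that $\int_Q T(S,x)\,dx$ is finite. Let $\tau_a(t)$ be the time that $S$ spends in the interior of the arc $a$ up to time $t$, and let $n_t(x)$ be the number of visits to $x$ up to time $t$. The area formula for Lipschitz functions gives
\begin{equation}
\int_a n_t(x)\,dx\le\tau_a(t). \label{eq:area}
\end{equation}
It also shows that, for almost every $x$, the path $S$ has a nonzero derivative at every visit to $x$, so that every visit is a crossing.

Choose a uniformly random {\em mark} $H_a$ on each arc $a$, independently. Deleting the marks cuts $Q$ into stars, one around each node. Almost surely $S(0)$ is not a mark, all marks are found, and each mark is visited finitely often in bounded time, always by a crossing. A crossing of $H_a$ leads from the star at one end of $a$ to the star at the other. So the sequence of crossings, up to the discovery of the last mark, defines a walk $W$ of the kind considered in Lemma~\ref{lem:walk}.

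Put $T_a=T(S,H_a)$. For $b\ne a$, the mark $H_b$ is independent of $T_a$, so (\ref{eq:area}) gives
\[
\E\,\tau_b(T_a)\ge\mu(b)\,\E\,n_{T_a}(H_b).
\]
Here $n_{T_a}(H_b)$ is the number of times $W$ traverses $b$ before it first traverses $a$. On $a$ itself,
\begin{equation}
\E\,\tau_a(T_a)\ge\E\,\mu\{x\in a:T(S,x)\le T_a\}=\mu(a)/2. \label{eq:own}
\end{equation}
Since $T_a\ge\sum_b\tau_b(T_a)$, we obtain $\E\,T_a\ge\E\,m_a(W)$. By (\ref{eq:delay}) and Lemma~\ref{lem:walk},
\begin{equation}
\int_Q T(S,x)\,dx=\sum_a\mu(a)\,\E\,T_a\ge\mu^2/2+\E\,D(W)\ge\mu V_0. \label{eq:lower}
\end{equation}
This proves the first statement.

Let the root be odd, and suppose that $V(Q,O)=V_0$. Let $s$ be optimal. By (\ref{eq:lower}), $T(s,x)=V_0$ for almost every $x$, and $s$-almost every $S$ gives equality in (\ref{eq:lower}). For such an $S$, equality holds in (\ref{eq:own}). This means that, until $a$ has been completely searched, all the time spent inside $a$ is spent searching new points at unit speed. Thus $T(S,\cdot)$ has constant slope $1$ or $-1$ along $a$, according to the direction in which $W$ first traverses $a$. Equality also forces $W$ to have exactly $j$ repeats almost surely, so $\sigma(W)\ge1$. Hence the slopes of $T(S,\cdot)$ on the arcs at $O$, oriented away from $O$, have sum at least $1$. By averaging, the same holds for $T(s,\cdot)$. This is impossible, because $T(s,\cdot)$ is constant almost everywhere.

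Finally, fix $c\in(0,1)$. Let the Hider choose the arc $a$ with probability $\mu(a)/\mu$ and hide at its midpoint, except that on an arc at $O$ he moves a further $c/(2\mu(a))$ away from $O$. He is still inside the arc, since $\mu(a)\ge1$. Against a covering walk $W$, his expected payoff multiplied by $\mu$ is
\[
\mu^2/2+D(W)+c\,\sigma(W)/2\ \ge\ \mu V_0+c/2+(1-c)(N-j)\ \ge\ \mu V_0+c/2.
\]
Letting $c\to1$ gives the last statement.
\end{proof}

\subsection{The Searcher's strategy}

The Searcher will set a join aside, follow an Euler tour of the other arcs, and then search the join. An arc that is sometimes set aside must be searched early on the other occasions. The next lemma allows this to be arranged for each arc separately. Its use of one spanning tree for connectivity and another for parity comes from Jaeger \cite{Jaeger}.

\begin{lemma}
\label{lem:tours}
Let $A$ and $B$ be disjoint even sets of arcs, where $B$ contains three arc-disjoint spanning trees of $Q$. Put $h=\mu(A\cup B)$. Let $z_a\in[-h/4,h/4]$ be given for each $a\in A$, and put $z_a=0$ for $a\in B$. Then from any node there is a random Euler tour of $A\cup B$ that finds every interior point of every arc $a\in A\cup B$ in expected time
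\[
\frac h2+z_a-\frac1h\sum_{b\in A}\mu(b)z_b.
\]
\end{lemma}

\begin{proof}
Let $R_1,R_2,R_3$ be the trees. Choose $\theta$ uniformly from $[0,1]$ and let
\[
X=\{a\in A:\theta>1/2+2z_a/h\}.
\]
By (F1) there is $R\subseteq R_3$ such that $X\cup R_1\cup R$ is even. Put $B_1=R_1\cup R$ and $B_2=B\setminus B_1$. Each of $B_1$ and $B_2$ contains a spanning tree. Since $B$ is even, $X\cup B_2$ is even too.

Toss a fair coin to decide whether $E_1$ is $X\cup B_1$ or $X\cup B_2$, and let $E_2=(A\cup B)\setminus E_1$. Both $E_1$ and $E_2$ are even, connected and spanning. Follow an Euler tour of $E_1$ and then an Euler tour of $E_2$, with a second fair coin deciding whether to reverse each of them. Given $E_1$, an interior point of $a$ is found in expected time $\mu(E_1)/2$ if $a\in E_1$. If $a\in E_2$, the expected time is
\[
\mu(E_1)+\mu(E_2)/2=\mu(E_1)/2+h/2.
\]
Every arc $a\in A\cup B$ lies in $E_2$ with probability $1/2+2z_a/h$. So its expected search time is $z_a$ plus a constant that does not depend on $a$. The constant is determined by the fact that every Euler tour has average search time $h/2$ over $A\cup B$.
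\end{proof}

A {\em plan} for a join $J$ is a random pair of walks, an {\em opening} and a {\em closing}. The opening begins at a permitted starting node and has a fixed length, possibly zero. The closing begins where the opening ends. The plan is carried out by inserting an Euler tour of the arcs outside $J$ between the two. The search times at interior points of $J$ do not depend on which tour is inserted.

We now show that five plans can be mixed so that the worst hiding place is no worse than the average one.

\begin{lemma}
\label{lem:equalize}
Let $J_1,\ldots,J_5$ be disjoint joins, each of length at most $\mu/7$, and suppose the other arcs contain three arc-disjoint spanning trees. For each $i$, suppose there is a plan for $J_i$ whose opening has length $s_i\le\mu(J_i)$ and which finds every interior point of each $a\in J_i$ in expected time at most $t_a$, where $0\le t_a\le8\mu/7$. Put
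\[
h_i=\mu-\mu(J_i),\qquad K_i=h_i(s_i+h_i/2)+\sum_{a\in J_i}\mu(a)t_a.
\]
Then some mixture of walks finds every point of $Q$ in expected time at most $(K_1+\cdots+K_5)/(5\mu)$.
\end{lemma}

\begin{proof}
Let $J=J_1\cup\cdots\cup J_5$ and let $B$ be its complement. Since five is odd, $B$ and all the sets $J\setminus J_i$ are even. We look for numbers $\beta_i$ and $z_a$ ($a\in J$) such that
\begin{equation}
\beta_i=s_i+\frac{h_i}2-\frac1{h_i}\sum_{b\in J\setminus J_i}\mu(b)z_b,
\qquad
z_a=\frac{\beta_i-t_a}{4}\quad(a\in J_i). \label{eq:system}
\end{equation}
Substituting the first equation into the second defines an affine map on vectors $z$. It contracts the maximum norm by a factor of $1/6$ or less, because $\mu(J\setminus J_i)/h_i\le2/3$.

This map also preserves the cube on which all $|z_a|\le3\mu/14$. Indeed, $s_i+h_i/2$ lies between $3\mu/7$ and $4\mu/7$, and on the cube the last term of $\beta_i$ is at most $\mu/7$ in absolute value. So $2\mu/7\le\beta_i\le5\mu/7$ and $|\beta_i-t_a|\le6\mu/7$. Hence the linear system (\ref{eq:system}) has a unique solution, and it satisfies $|z_a|\le3\mu/14\le h_i/4$ for all $a$ and $i$.

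The Searcher chooses $i$ uniformly and carries out plan $i$, using the tour of Lemma~\ref{lem:tours} with $A=J\setminus J_i$. Given $i$, the expected search time on an arc $a$ is at most
\[
c_i(a)=\begin{cases}\beta_i&\text{if }a\in B,\\ \beta_i+z_a&\text{if }a\in J\setminus J_i,\\ t_a&\text{if }a\in J_i.\end{cases}
\]
By (\ref{eq:system}), $t_a+4z_a=\beta_i$ for $a\in J_i$. So for every arc $a$, the mean of $c_1(a),\ldots,c_5(a)$ is the same number $\bar\beta=(\beta_1+\cdots+\beta_5)/5$. Also $\sum_a\mu(a)c_i(a)=K_i$, by the first equation in (\ref{eq:system}). Averaging over $i$ gives $\mu\bar\beta=(K_1+\cdots+K_5)/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are given by Lemma~\ref{lem:uniform}. For the upper bounds we apply Lemma~\ref{lem:equalize} to the five matchings. Counting the arcs of the matchings and the trees gives $\mu\ge5k/2+3(k-1)\ge7k/2$. So each matching has length $k/2\le\mu/7$, and $\mu+1/2\le8\mu/7$. In each of the following plans the closing begins at time $\mu-j$.

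{\em Even root.} The opening is empty. The closing is the cycle $Ov_1\ldots v_kO$, of length $2j+1$, in a random direction. Every arc of the matching has $t_a=\mu+1/2$, so
\[
K_i=\frac{(\mu-j)^2}{2}+j\Big(\mu+\frac12\Big)=\mu V_0.
\]

{\em Odd root.} The opening is the arc $Ov_2$, for which we take $t_a=1$. The closing is the cycle $v_2\ldots v_kv_2$, of length $2j+1$, in a random direction. The other $j$ arcs of the matching have $t_a=\mu+1/2$. Since $s_i=1$ and $h_i=\mu-j-1$,
\[
K_i=\frac{(\mu-j)^2-1}{2}+1+j\Big(\mu+\frac12\Big)=\mu V_0+\frac12.
\]

{\em Free start.} Choose an orientation of the cycle $v_1\ldots v_kv_1$ and one of its $j+1$ matching arcs, uniformly and independently. The opening is that arc and the closing is the rest of the cycle. A given matching arc is equally likely to be the opening or the $r$th matching arc of the closing, for $r=1,\ldots,j$. In each of these cases its direction is uniform. So we may take
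\[
t_a=\frac1{j+1}\Big(\frac12+\sum_{r=1}^j\Big(\mu-j+2r-\frac12\Big)\Big)=\frac{1/2+j(\mu+1/2)}{j+1},
\]
and $K_i=((\mu-j)^2-1)/2+(j+1)t_a=\mu V_0$.

This proves the upper bounds. The set $X$ in Lemma~\ref{lem:tours} takes at most $|A|+1$ values, so the whole mixture can be listed in polynomial time. For an even root, the affine map in Lemma~\ref{lem:equalize} preserves constant vectors, so all the $z_a$ are equal. Thus $X$ is either empty or the whole of $A$. The closing begins at a fixed time, so its direction may be decided by the coin that decides the direction of the tours. This leaves at most $5\cdot2\cdot2\cdot2=40$ walks.
\end{proof}

For an even root, solving (\ref{eq:system}) gives $z_a=-(\mu-j)(\mu+j+1)/(8\mu)$. So the Searcher picks one matching to search last, and puts the other four into the first of her two tours with probability
\[
\frac34+\frac{j+1}{4\mu}.
\]
Her other two coins are fair.

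\section{Graphs on which the game is well linked}
\label{sec:typical}

\subsection{Random graphs}

Let $G(n,p)$ be the random graph on $n$ labelled nodes in which each pair is joined independently with probability $p$. When $p=1/2$, all simple graphs on these nodes are equally likely.

\begin{thm}
\label{thm:random}
There is a constant $C$ with the following property. If $C(\log n)/n\le p\le1/2$, then with probability tending to $1$, $G(n,p)$ is connected, and the free-start game and all $n$ rooted games on it are well linked. The conclusions of Theorem~\ref{thm:main} therefore hold for all these games. With probability tending to $1$, a randomized polynomial-time algorithm finds the Searcher's strategies.
\end{thm}

\begin{proof}
Write $G=G(n,p)$. We need Hamilton cycles on the set $U$, which itself depends on $G$. We first show that this dependence is weak.

Let $Z$ be a set of nodes with $n/4\le|Z|\le3n/4$. We claim that for large $n$ and every set $P$ of nodes,
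\begin{equation}
\Prob\big(U=P\mid G[Z]\big)\le3\cdot2^{-n}. \label{eq:parity}
\end{equation}
For a set $Y$ of nodes, let $e(Y)$ be the number of arcs leaving $Y$. Then $e(Y)\equiv|Y\cap U|\pmod2$, so
\[
\mathbf 1_{\{U=P\}}=2^{-n}\sum_Y(-1)^{|Y\cap P|}(-1)^{e(Y)}.
\]
Suppose $|Y|\le n/2$. Put $n_1=|Z|$, $n_2=n-n_1$, $y_1=|Y\cap Z|$ and $y_2=|Y\setminus Z|$. The number of pairs separated by both $Y$ and $Z$ is $y_1(n_2-y_2)+y_2(n_1-y_1)$. If $y_1\le n_1/2$ and $y_2\le n_2/2$, this is at least $n|Y|/8$. Otherwise exactly one of these two inequalities fails, and the number is at least $n_1n_2/4\ge n|Y|/16$. These pairs are independent of $G[Z]$, so
\[
\big|\E\big[(-1)^{e(Y)}\mid G[Z]\big]\big|\le(1-2p)^{n|Y|/16}\le e^{-pn|Y|/8}.
\]
Complementary sets have the same value of $e(Y)$. Hence the left side of (\ref{eq:parity}) is at most $2^{1-n}(1+e^{-pn/8})^n$, which proves the claim if $C\ge16$. In particular $\Prob(U=P)\le3\cdot2^{-n}$ for every $P$, so $k/n\to1/2$ in probability.

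We use the following theorem of Angluin and Valiant \cite{AV}. For each $\alpha>0$ there is a constant $c$ such that, when $q\ge c(\log N)/N$, a randomized polynomial-time algorithm finds a Hamilton cycle in $G(N,q)$ with probability $1-O(N^{-\alpha})$.

Colour the pairs of nodes independently and uniformly with five colours. Fix a node $O$ and a set $P$ with $n/3\le|P|\le2n/3$. Run the algorithm on each colour class of $G[P]$ and of $G[P\triangle\{O\}]$. Let $F(P,O)$ be the event that one of these ten runs fails or that $O$ has fewer than five neighbours in $P$. If $C$ is large, then $\Prob(F(P,O))=O(n^{-2})$. This event depends only on $G[P\cup\{O\}]$ and on random choices independent of $G$. By (\ref{eq:parity}),
\[
\sum_O\sum_P\Prob\big(U=P\text{ and }F(P,O)\big)\le\sum_O\sum_P3\cdot2^{-n}\,\Prob(F(P,O))=O(1/n).
\]
So with probability tending to $1$ we have $n/3\le k\le2n/3$, and $F(U,O)$ occurs for no node $O$. The cycles found then give five sweeps with disjoint matchings in each game. For an odd root we use five different neighbours of $O$ as the nodes $v_2$.

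It remains to find the trees. For $1\le|Y|\le n/2$, the variable $e(Y)$ is binomial with mean at least $(C/2)|Y|\log n$. By Chernoff's bound, it is below half its mean with probability at most $n^{-C|Y|/16}$. A union bound shows that, with probability tending to $1$, $e(Y)\ge11|Y|$ for all such $Y$. Deleting any five matchings then leaves a $6$-arc-connected graph, and (F2) supplies the trees.
\end{proof}

For $p=1/2$ we have $k\sim n/2$ and $\mu\sim n^2/4$. So on almost all graphs the value is $\mu/2+1/8+o(1)$ from every root, while the RCPT needs $\mu/2+k/4$, which is about $\mu/2+n/8$.

\subsection{Expanders}

Neither randomness nor growing degree is needed.

\begin{thm}
\label{thm:expander}
There is a constant $C$ with the following property. Let $Q$ be a $d$-regular graph on $n$ nodes, where $d$ is odd, and suppose all its adjacency eigenvalues other than the largest are at most $d/C$ in absolute value. Then the free-start game and every rooted game are well linked. In particular, for every node $O$,
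\[
V(Q)=\frac{dn}4+\frac{n-2}{4d},\qquad V(Q)<V(Q,O)\le V_c(Q,O)=V(Q)+\frac1{dn}.
\]
\end{thm}

\begin{proof}
A simple graph on $N\ge3$ nodes is a {\em $K$-expander} if every set $X$ of fewer than $N/(2K)$ nodes has at least $K|X|$ neighbours outside $X$, and any two disjoint sets of at least $N/(2K)$ nodes are joined by an arc. By \cite[Theorem 1.4]{DMMPS}, we can fix $K\ge2$ such that every $K$-expander is Hamiltonian. Take $C$ large in terms of $K$. The least eigenvalue of $Q$ is at most $-1$, so $n>d\ge C$. The expander mixing lemma says that the number $e(X,Y)$ of adjacent pairs in $X\times Y$ satisfies
\[
\big|e(X,Y)-d|X||Y|/n\big|\le(d/C)\sqrt{|X||Y|}.
\]

Obtain $Q'$ from $Q$ by deleting at most one node and a set of arcs of maximum degree at most $9$. We claim that $Q'$ is a $K$-expander. Let it have $N$ nodes. If $X$ and $Y$ are disjoint and both have size $\lceil N/(2K)\rceil$, then $e(X,Y)\ge(d/(3K)-d/C)|X|>9|X|$, so an arc between them survives. Next suppose $0<|X|<N/(2K)$ and $X$ has fewer than $K|X|$ outside neighbours in $Q'$. Let $Y$ consist of $X$ and these neighbours. Then $|Y|\le(K+1)|X|\le3n/4$, and
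\[
(d-10)|X|\le e(X,Y)\le\big(3/4+\sqrt{K+1}/C\big)\,d|X|,
\]
which is false for large $C$. This proves the claim.

We can therefore find five arc-disjoint Hamilton cycles, one after another, in $Q$ or in $Q-O$. As in Theorem~\ref{thm:random}, they give the sweeps. After deleting the five matchings from $Q$ we can find three arc-disjoint Hamilton cycles in the same way, and these contain the spanning trees.
\end{proof}

The theorem covers all large complete graphs of even order. By \cite{Friedman}, it also covers almost all $d$-regular graphs for each sufficiently large odd $d$.

\section{Approximate solutions}
\label{sec:approx}

\subsection{Sparse regular graphs}

A cubic graph has no room for five disjoint matchings of the kind required. Even so, $V_0$ is asymptotically the value when there are few short cycles.

\begin{thm}
\label{thm:sparse}
Fix an odd $d\ge3$. Consider a sequence of connected $d$-regular graphs $Q$ on $n\to\infty$ nodes in which, for each fixed $g$, there are $o(n)$ cycles of length less than $g$. Then $V(Q)$ and $V(Q,O)$ both equal
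\[
\frac\mu2\Big(1+\frac1{d^2}+o(1)\Big),
\]
uniformly in the root $O$.
\end{thm}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:uniform}, since $k=n=2\mu/d$. For the upper bound we need two observations.

First, any $o(n)$ nodes lie on a subtree with $o(n)$ arcs. To see this, fix $r$ and take a maximal set of nodes at pairwise distance greater than $2r$. The balls of radius $r$ around them are disjoint, and all but $o(n)$ of these balls have at least $2^r$ nodes. So the set has at most $n/2^r+o(n)$ elements. Every node is within distance $2r$ of it. Hence the set can be connected with at most $4r+1$ arcs per element, and each given node can be attached with at most $2r$ arcs. The total is at most $(4r+1)n/2^r+o(n)$, and $r$ is arbitrary.

Second, a subgraph with girth at least $g$ and all degrees at most $\Delta$, where $\Delta\ge2$, has a random matching that contains each of its arcs with probability $(1-1/g)/\Delta$. By Edmonds' theorem \cite{Edmonds}, it is enough that these probabilities sum to at most $1$ at each node and to at most $(|Y|-1)/2$ inside each set $Y$ of odd size. The first condition is clear. The second holds if $|Y|<g$ because $Y$ induces a forest. It holds if $|Y|\ge g$ because $(1-1/g)|Y|/2\le(|Y|-1)/2$.

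Let $g\to\infty$ so slowly that deleting a set $Z$ of $o(n)$ arcs leaves girth at least $g$. Let $M$ be the random matching of $Q-Z$ given by $\Delta=d$. It misses $o(n)$ nodes in expectation. By Markov's inequality we may condition on its missing $o(n)$ nodes, and each arc then lies in $M$ with probability at most $(1+o(1))/d$. Deleting $o(n)$ more arcs from $Q-Z-M$ reduces its maximum degree to at most $d-1$. So by the second observation, $Q-Z-M$ contains a matching $M'$ with $n/2-o(n)$ arcs.

Each of the spanning subgraphs $Q-M$ and $M\cup M'$ has $o(n)$ nodes of odd degree. Each also has $o(n)$ components, since a component that contains no arc of $Z$ and no node missed by $M$ or $M'$ has a cycle of length at least $g$. For each subgraph, take a tree with $o(n)$ arcs that contains $O$, all the nodes of odd degree and a node of every component. By (F1), adding each arc of this tree once or twice makes the subgraph Eulerian. We obtain closed walks from $O$ that cover $Q-M$ and $M$, with lengths at most
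\[
L_1=\mu(1-1/d)+o(n)\quad\text{and}\quad L_2=2\mu/d+o(n).
\]
Follow them in this order, each in a random direction. Every point is found in expected time at most
\[
\frac{L_1}2+\frac{1+o(1)}d\cdot\frac{L_1+L_2}2=\frac\mu2\Big(1+\frac1{d^2}+o(1)\Big).\qedhere
\]
\end{proof}

For fixed $d\ge3$, almost all $d$-regular graphs are $d$-connected, and the expected number of cycles of any fixed length is bounded \cite{Wormald}. So for odd $d$ the theorem applies to almost all of them. A covering tour must repeat an arc at every node, so the RCPT needs at least $(\mu/2)(1+1/d)$. Its ratio to the value is therefore at least $(d^2+d)/(d^2+1)-o(1)$. On almost all cubic graphs the ratio tends to exactly $6/5$, because a bridgeless network has a covering tour of length at most $4\mu/3$ \cite{BJJ,Lid}.

\subsection{Highly connected networks}

Lemma~\ref{lem:equalize} does not require unit arcs, and high connectivity alone is enough to supply plans.

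\begin{thm}
\label{thm:connected}
Let $Q$ be a $\kappa$-arc-connected network with arbitrary arc lengths, where $\kappa\ge22$. From any root, a strategy computable in polynomial time finds every point in expected time at most
\[
\frac\mu2\Big(1+\frac1{(\lfloor\kappa/2\rfloor-4)^2}\Big).
\]
In particular, its approximation ratio is $1+O(1/\kappa^2)$.
\end{thm}

\begin{proof}
By (F2), $Q$ has $r=\lfloor\kappa/2\rfloor\ge11$ arc-disjoint spanning trees. Each of the five shortest, $R_1,\ldots,R_5$, has length at most $\mu/(r-4)\le\mu/7$. By (F1), $R_i$ contains a join $J_i$, and at least three of the other trees remain. Let plan $i$ have an empty opening. Let its closing be a tour that traverses each arc of $R_i$ twice, taken in a random direction. With $x=\mu(J_i)$ and $y=\mu(R_i)$, we may take $t_a=\mu-x+y\le8\mu/7$. Then
\[
K_i=(\mu-x)^2/2+x(\mu-x+y)=\mu^2/2+xy-x^2/2\le(\mu^2+y^2)/2.
\]
The theorem follows from Lemma~\ref{lem:equalize} and the bound $V(Q,O)\ge\mu/2$.
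\end{proof}

Random $\kappa$-regular graphs with $\kappa$ odd show that the order $\mu/\kappa^2$ of the excess over $\mu/2$ cannot be reduced. On the same graphs the ratio of the RCPT is $1+\Omega(1/\kappa)$.

\subsection{The Random Chinese Postman Path}

Let $\ell$ be the length of a shortest path, not necessarily closed, that covers $Q$. A {\em Random Chinese Postman Path} ({\em RCPP}) follows such a path from one end or the other with equal probability. It finds every point in expected time at most $\ell/2$. The next theorem addresses the question raised at the end of \cite{Lid}. The constant $(1+\sqrt2)/2$ arises from similar quadratic estimates for other games in \cite{Lid} and \cite{AL}.

\begin{thm}
\label{thm:rcpp}
In the free-start game, the RCPP has approximation ratio at most $(1+\sqrt2)/2\approx1.207$ on every network. On bridgeless networks its ratio is at most $6/5$, and this constant is best possible.
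\end{thm}

\begin{proof}
Write $\ell=(1+x)\mu$, where $0\le x\le1$. Fix a search strategy $S$ and let $u(t)$ be the length still unsearched at time $t$. Clearly $u(t)\ge\mu-t$. The unsearched set has finitely many components, and the closure of each meets $S([0,t])$. For each component, insert into the path a closed detour that covers it twice. This gives a covering path, so $\ell\le t+2u(t)$. Hence
\[
\int_QT(S,y)\,dy=\int_0^\infty u(t)\,dt\ge\int_0^{(1-x)\mu}(\mu-t)\,dt+\int_{(1-x)\mu}^{\ell}\frac{\ell-t}2\,dt=\frac{\mu^2(1+x^2)}2.
\]
So $V(Q)\ge\mu(1+x^2)/2$, and the ratio is at most $(1+x)/(1+x^2)$. This function increases up to its maximum of $(1+\sqrt2)/2$ at $x=\sqrt2-1$. For a bridgeless network $x\le1/3$ \cite{BJJ,Lid}, which gives the bound $6/5$.

For tightness, take bridgeless cubic graphs as in Theorem~\ref{thm:sparse}, so that $V(Q)=(5/9+o(1))\mu$. The marks in the proof of Lemma~\ref{lem:uniform} turn a covering path of length $\ell$ into a covering walk of expected length at most $\ell$. By Lemma~\ref{lem:walk}, $\ell\ge\mu+j=4\mu/3-1$. Since $\ell<2\mu$, some point is visited only once, and the RCPP finds that point in expected time exactly $\ell/2$. The ratio therefore tends to $6/5$.
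\end{proof}

\section{Conclusion}

On almost all graphs, Gal's game with an even root or a free start has a closed-form solution that depends only on the number of arcs and the number of odd nodes. The Searcher improves on the RCPT by postponing a matching of the odd nodes instead of traversing it twice on the way, and a few spare spanning trees let her compensate exactly for the postponement.

Three questions remain. For an odd root in the unrestricted game, we have shown that uniform hiding is not optimal, but we have located the value only within an interval of length $1/(2\mu)$. Our exact results also need the sweeps to consist of arcs of equal, minimum length. For highly connected networks with generic lengths we have only the approximation of Theorem~\ref{thm:connected}. Lastly, the worst-case ratio of the RCPP over all networks, including those with bridges, lies between $6/5$ and $(1+\sqrt2)/2$, and we have not determined it.

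\end{document}
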